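# Tuning the Learning Rate and Local Steps of One FedAvg Round: Near-Tight Bounds for Smooth Convex Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated hypergradient descent (Kan, 2022) tunes the client learning rate and the number of local steps of FedAvg, assuming that the loss after a round is convex in these two hyperparameters. We determine what tuning costs when convexity is assumed of the client losses instead. We consider one round with $L$-smooth convex clients in unrestricted dimension, exact gradients, full participation, learning rates up to $1/L$, and at most $K$ local steps. A trial runs the round with one pair of hyperparameters and reports the resulting models, losses and gradients. For $K\ge72$ and small normalized accuracy $\epsilon$, the best deterministic tuner needs

$$\widetilde\Theta\big(\min\{\sqrt K/\epsilon,\ \epsilon^{-3/2}\}\big)$$

trials in the worst case, where the tilde hides powers of $\log(K/\epsilon)$. The lower bound holds for two clients that share a minimizer. The upper bound improves polynomially on a grid, using a stability inequality for two gradient descent runs with different learning rates. For $K\ge1/\epsilon$, we also show that the worst-case number of basins of depth $\epsilon$ is $\widetilde\Theta(\epsilon^{-5/3})$. A near-optimal pair can therefore be found with polynomially fewer trials than there may be basins.

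## 1 Introduction

Hyperparameter tuning is expensive in federated learning, because each configuration that is examined costs communication. For Federated Averaging (FedAvg; McMahan et al., 2017), two central choices are the client learning rate and the number of local steps. Kan (2022) proposed FATHOM, which adjusts both by following hypergradients of the loss reached after one round. Its subgradient theorems rest on Assumption 2 of that paper, which says that this loss is convex in the hyperparameters. Kan notes that the assumption may fail for neural networks. The natural way to strengthen the theory would be to obtain efficient tuning from a condition on the clients, such as smoothness and convexity.

We show how far this can go. After reviewing earlier work, we derive a stability inequality and build a tuner on it. We then give a lower bound that matches the tuner up to logarithms. Finally, we count the basins that a local search may face.

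All results concern a single round with smooth convex clients, exact gradients, full participation and learning rates at most $1/L$. We contribute the following.

- **A lower bound.** For $K\ge72$ and small $\epsilon$, every deterministic tuner needs $\Omega(\min\{\sqrt K/\epsilon,\epsilon^{-3/2}\})$ trials in high dimension. The trials reveal enough to compute FATHOM's hypergradients.
- **A tuner that attains this bound up to logarithms.** The grid suggested by Lipschitz continuity has $\widetilde O(\min\{K/\epsilon,\epsilon^{-2}\})$ points. Our tuner replaces the factor due to local steps by its square root.
- **A near-tight count of basins.** For $K\ge1/\epsilon$ and small $\epsilon$, the loss can have $\Omega(\epsilon^{-5/3})$ disjoint basins of depth $\epsilon$. It never has more than $\widetilde O(\epsilon^{-5/3})$.

## 2 Related Work and Justifications for Our Approach

FedEx (Khodak et al., 2021) and FLoRA (Zhou et al., 2022) tune federated methods from observed losses. FATHOM, following Baydin et al. (2018), uses the internal structure of training instead. Our upper bound gives a worst-case argument for using that structure, and our lower bound limits what it can achieve.

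Convexity in a hyperparameter is known in some single-client cases. Wang et al. (2021) prove convexity in the learning rate for quadratics. Barzilai, Shamir and Zamani (2025) prove convexity in the number of steps for smooth convex functions and learning rates up to $1.75/L$. On the other side, Metz et al. (2019) document irregular tuning landscapes for neural networks, and Charles and Konečný (2020) show how both hyperparameters move the limit of FedAvg on quadratics.

The closest upper bounds that we know treat one variable at a time. Gupta and Roughgarden (2017) bound the distance between runs with nearby learning rates, which justifies a grid. Gupta, Balakrishnan and Ramdas (2021) bound the length of a single run. We need a mixed estimate, on the length of the *difference* of two runs. We know of no earlier matching bounds for the joint tuning problem.

Several of our tools are borrowed:

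- Resolving fine differences coarsely is the idea behind sparse grids and multilevel methods (Smolyak, 1963; Heinrich, 2001).
- Lemma 2 is the smooth convex interpolation theorem (Taylor, Hendrickx and Glineur, 2017; Azagra and Mudarra, 2017).
- Hiding a direction by an orthogonal map is the resisting-oracle method of Nemirovski and Yudin (1983).
- Turning a vector slowly through orthogonal directions follows the counterexamples of Baillon (1978) and Hundal (2004).
- Lemma 5, and the single-run estimate in the basin count, are discrete relatives of results of Savaré (1996) and Nochetto, Savaré and Verdi (2000).

## 3 Methodology

### 3.1 Problem Definition

The global loss is $f=\frac1m\sum_{i=1}^m f_i$ on $\mathbb R^d$, and the server broadcasts a model $x_0$.

**Assumption A** (Smooth Convex Clients). Each $f_i$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x_i^*$. Moreover, $\frac1m\sum_i\|x_0-x_i^*\|^2\le R^2$.

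Every client starts at $x_0$ and takes exact gradient steps, after which the server averages:

$$x^i_{k+1}(\eta)=x^i_k(\eta)-\eta\nabla f_i(x^i_k(\eta)),\qquad \bar x_k(\eta)=\frac1m\sum_i x^i_k(\eta).$$

The tuning objective is

$$\ell(\eta,k)=f(\bar x_k(\eta)),\qquad 0<\eta\le1/L,\quad k\in[K]=\{1,\dots,K\}.$$

In the exact-gradient case, this is the function that Kan assumes to be convex. A pair is **$\epsilon$-optimal** if its loss is at most $\inf\ell+\epsilon LR^2$.

### 3.2 Trials and Grid Search

A **trial** at $(\eta,k)$ returns, for each client $i$, the model $x^i_k(\eta)$ and the value and gradient of $f_i$ at both $x^i_k(\eta)$ and $\bar x_k(\eta)$. All trials start from the same $x_0$.

FATHOM's hypergradients, before its further approximations, are

$$\langle\nabla f(\bar x_k),\bar x_k-x_0\rangle/\eta\qquad\text{and}\qquad\langle\nabla f(\bar x_k),\bar x_k-\bar x_{k-1}\rangle .$$

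Each costs at most two trials, as does any first-order finite difference of $\ell$.

For all upper bounds we rescale so that $L=R=1$, and we write $\lambda=\log_2(2K)$. Stack the local models as $X_k=(x^1_k,\dots,x^m_k)$, with squared norm $\frac1m\sum_i\|x^i_k\|^2$. In this norm, $X_k$ is gradient descent on the convex 1-smooth function $\frac1m\sum_if_i(x^i)$, with gradient $g_k=(\nabla f_i(x^i_k))_i$. Averaging is 1-Lipschitz.

Lemma 1 in the Appendix and Theorem 1 below give, for $k,k'\in[K]$,

$$\|X_k(\eta)-X_{k'}(\eta')\|\le\lambda\Big|\ln\frac{\eta}{\eta'}\Big|+\Big|\ln\frac k{k'}\Big|,\qquad \|X_k(\eta)-X_0\|\le\min\{2,K\eta\}.\tag{1}$$

All averaged models thus lie in the ball of radius 2 around $x_0$. On this ball $\|\nabla f\|\le3$.

For $\beta\in(0,1]$, let $\Gamma_\beta$ be the following grid. Its rates are $\exp(-j\beta/\lambda)$ for $j\ge0$, down to the first one below $\beta/K$. Its step counts are the numbers $\lceil\exp(i\beta)\rceil\le K$ for $i\ge0$. By (1), every pair has a fixed representative in $\Gamma_\beta$ whose stacked model is within $2\beta$ of its own. Grid search therefore succeeds with $\widetilde O(\epsilon^{-1}\min\{K,1/\epsilon\})$ trials.

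### 3.3 Our Method: Multilevel Difference Tuning

#### 3.3.1 Stability in the Learning Rate

Fix rates $\eta\le\eta'\le1$ and a number $\delta\in(0,1]$ with $1-\eta/\eta'\le\delta$. Let $g_k$ and $g'_k$ be the gradients along the two runs, and let $H_k=\sum_{l=1}^k1/l$. Define

$$D_k=X_k(\eta)-X_k(\eta'),\qquad \sigma_k=\eta\|g_k-g'_k\|,$$

$$\psi_k=\eta^2(\|g_k\|^2+\|g'_k\|^2),\qquad \Phi_k=\delta^2H_k^2-\|D_k\|^2 .$$

Two trials determine all four quantities at a given $k$.

**Theorem 1.** *Under Assumption A, $\psi_k$ is nonincreasing with $\psi_k\le2/(k+1)^2$, and $\Phi_k$ is nondecreasing with $0\le\Phi_k\le\delta^2H_k^2$. For every $k\ge0$ and every integer $\tau\ge1$,*

$$\|D_{k+1}-D_k\|\le\sigma_k+\frac\delta{k+1},\qquad \sigma_k^2\le\Phi_{k+1}-\Phi_k,\tag{2}$$

$$\sigma_k^2\le4(\psi_k-\psi_{k+\tau})+\frac4\tau(\Phi_{k+1}-\Phi_k).\tag{3}$$

The proof is in Appendix A. Inequality (3) is the main estimate. Two nearby runs can have very different gradients only if they are about to slow down or are being drawn together quickly. Each of these events uses up a monotone quantity that trials can measure.

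#### 3.3.2 Choosing the Local Steps to Examine

Fix an integer $q\ge1$. Split $[K]$ into blocks $\{n,\dots,2n-1\}\cap[K]$, where $n$ is a power of two. The **cells** of a block are the maximal intervals on which the three monotone sequences

$$\lfloor qk/n\rfloor,\qquad\lfloor qn^2\psi_k\rfloor,\qquad\lfloor q\Phi_k/(\delta\lambda)^2\rfloor$$

are all constant.

**Theorem 2.** *Under Assumption A there are at most $4q\lambda$ cells, and they can be found with $O(q\lambda^2)$ trials. On each cell $\{a,\dots,c\}$,*

$$\sum_{k=a}^{c-1}\|D_{k+1}-D_k\|\le\min\Big\{\frac{2\lambda\delta\sqrt K}q,\ \frac{6\lambda\sqrt\delta}q+\frac{2\lambda^{3/2}\delta}{\sqrt q}\Big\}.\tag{4}$$

The proof is in Appendix A. The closer the two rates are, the fewer trials are needed to recover one run from the other.

#### 3.3.3 The Tuner

**Algorithm 1: Multilevel Difference Tuning.**

**Input:** a resolution $\alpha\in(0,1/2]$. Set $\kappa=\min\{K,1/\alpha\}$, $J=\lceil\alpha^{-1}\ln(K/\alpha)\rceil$ and $\eta_j=\exp(-j\alpha)$. Let $P\ge1$ be the largest power of two with $P\alpha\le\kappa^{-1/2}$.

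1. For $j=0,\dots,J$, estimate the run with rate $\eta_j$.
   - If $P$ divides $j$, try every step count $a=\lceil\exp(i\alpha)\rceil\le K$, $i\ge0$. Set $\widehat X_k(\eta_j)=X_a(\eta_j)$ for the largest such $a\le k$.
   - Otherwise, let $2^l$ be the largest power of two dividing $j$. Find the cells for the rates $(\eta_j,\eta_{j-2^l})$, using $\delta=2^l\alpha$ and $q=\lceil2^l\sqrt\kappa\rceil$. For $k$ in the cell that starts at $a$, set $\widehat X_k(\eta_j)=\widehat X_k(\eta_{j-2^l})+D_a$.
2. Try every pair in the coarse grid $\Gamma_{\sqrt\alpha}$.
3. For each $(\eta_j,k)$, let $\hat x$ be the client average of $\widehat X_k(\eta_j)$, and let $p$ be the averaged model at its representative in $\Gamma_{\sqrt\alpha}$. Set $\hat\ell(\eta_j,k)=f(p)+\langle\nabla f(p),\hat x-p\rangle$.

**Output:** a pair minimizing $\hat\ell$.

## 4 Theoretical Complexity

### 4.1 Assumptions

**Assumption B** (Deterministic Tuner). The tuner knows $L,R,K,\epsilon,m,d$ and $x_0$, and learns about the clients only through trials. Each trial, and the output, is a deterministic function of the earlier responses.

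Rates may be arbitrary real numbers in $(0,1/L]$, and responses are exact. Below, $c_0,C_0,\epsilon_0$ are positive universal constants.

### 4.2 Complexity Results

**Theorem 3.** *Under Assumption A, for every $K\ge1$ and $\epsilon\in(0,1/2]$, Algorithm 1 with a suitable $\alpha$ returns an $\epsilon$-optimal pair after at most*

$$C_0\min\{\sqrt K/\epsilon,\ \epsilon^{-3/2}\}\,\log^8(2K/\epsilon)$$

*trials.*

**Theorem 4.** *Let $K\ge72$ and $\epsilon\le\epsilon_0$. Every tuner that satisfies Assumption B and makes at most*

$$c_0\min\{\sqrt K/\epsilon,\ \epsilon^{-3/2}\}$$

*trials fails to return an $\epsilon$-optimal pair on some instance satisfying Assumption A. The instance has two clients with bounded gradients and a common minimizer. Its dimension is $O(\min\{\sqrt K/\epsilon,\epsilon^{-3/2}\})$.*

Both proofs are in Appendix B. In the hard instance, the second local step sends each of about $1/\epsilon$ learning rates into its own subspace, with a displacement of order $\epsilon$. Later steps turn that displacement through about $\sqrt{\min\{K,1/\epsilon\}}$ orthogonal directions. Any one of these directions may be the one that lowers the global loss.

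**Remark 1.** The hard instances satisfy Assumptions 1, 3, 4 and 5 of Kan (2022), so only convexity in the hyperparameters has been removed. If $\ell$ were convex in $\eta$, a ternary search for each $k$ would need $O(K\log(K/\epsilon))$ trials. For fixed $K\ge72$, removing that assumption thus raises the cost from logarithmic to at least linear in $1/\epsilon$.

**Remark 2.** Theorem 4 remains true if the tuner is told all inner products between each client's local gradients, for all rates and steps. The orthogonal map in the proof preserves them. This information includes FATHOM's regularizer for the number of local steps.

## 5 Worst-Case Landscapes

A method that follows hypergradients is also affected by the number of local minima. Call a box $[\eta_-,\eta_+]\times\{k_-,\dots,k_+\}$ in $(0,1/L]\times[K]$ an **$\epsilon$-basin** if it contains a point whose loss is at least $\epsilon LR^2$ below the loss at every point of its four sides.

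**Theorem 5.** *Let $\epsilon\le\epsilon_0$. Under Assumption A, there are at most $C_0\epsilon^{-5/3}\log^3(2K/\epsilon)$ pairwise disjoint $\epsilon$-basins. If $K\ge1/\epsilon$, some instance with two clients and a common minimizer has at least $c_0\epsilon^{-5/3}$ of them.*

The proof is in Appendix C. The table summarizes the case $K\ge1/\epsilon$, up to logarithmic factors.

| Quantity | Order |
|---|---|
| Points in the Lipschitz grid | $\epsilon^{-2}$ |
| Disjoint $\epsilon$-basins, in the worst case | $\epsilon^{-5/3}$ |
| Trials of the best deterministic tuner, in the worst case | $\epsilon^{-3/2}$ |

Algorithm 1 does not have to visit every basin, because it infers the depth of most basins from runs at nearby learning rates.

## 6 Conclusion and Future Work

Smoothness and convexity of the clients do not make tuning a FedAvg round a convex problem. They do tie together the runs at different learning rates, and we have determined, up to logarithms, how many deterministic trials this saves.

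The results are worst-case and asymptotic. We have not optimized constants or run experiments. The lower bound does not cover randomized tuners, fixed dimension, or arbitrary messages between clients and server. It also makes no claim about FATHOM's convergence over many rounds. These cases, and stochastic gradients, are left for future work.

## Appendix A: Proofs for Section 3

Every convex 1-smooth function $h$ satisfies (Nesterov, 2018, Theorem 2.1.5)

$$h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\tfrac12\|\nabla h(x)-\nabla h(y)\|^2.\tag{5}$$

Adding two copies gives cocoercivity: $\langle\nabla h(x)-\nabla h(y),x-y\rangle\ge\|\nabla h(x)-\nabla h(y)\|^2$. We call $p$ a $b$-subgradient at $x$ if $h(y)\ge h(x)+\langle p,y-x\rangle-b$ for all $y$.

The first two parts of the next lemma are standard.

**Lemma 1.** *Let $x_{k+1}=x_k-\eta g_k$ be gradient descent, with $\eta\le1$, on a convex 1-smooth $h$ with minimizer $x^*$.*

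*(a) $\|g_k\|$ is nonincreasing, and $h(x_k)-h(x_{k+1})\ge\frac\eta2(\|g_k\|^2+\|g_{k+1}\|^2)$.*

*(b) $\|x_k-x^*\|$ is nonincreasing, and $\eta\|g_k\|\le\|x_0-x^*\|/(k+1)$.*

*(c) Let $\bar g=\frac1\tau\sum_{l=k}^{k+\tau-1}g_l$. Then $\|\bar g\|\le\|g_k\|$, and every $b$-subgradient $p$ at $x_k$ satisfies $\langle p,\bar g\rangle\ge\|g_{k+\tau}\|^2-b/(\eta\tau)$.*

*Proof.* (a) Cocoercivity and $\eta\le1$ give $\langle g_k-g_{k+1},g_k\rangle\ge\|g_k-g_{k+1}\|^2$. Equivalently, $\langle g_k,g_{k+1}\rangle\ge\|g_{k+1}\|^2$, so the norms do not increase. By (5), the decrease of $h$ is at least $\eta\langle g_k,g_{k+1}\rangle+\frac\eta2\|g_k-g_{k+1}\|^2$, which is the stated quantity.

(b) By (5) and then (a),

$$\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2\ge2\eta\,(h(x_k)-h(x^*))\ge\eta^2\Big(\|g_k\|^2+2\sum_{l>k}\|g_l\|^2\Big).$$

Summing over $k$ gives $\sum_l(2l+1)\eta^2\|g_l\|^2\le\|x_0-x^*\|^2$. Now use monotonicity of the norms and $\sum_{l\le k}(2l+1)=(k+1)^2$.

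(c) The norm bound follows from (a). Also by (a),

$$\eta\tau\|g_{k+\tau}\|^2\le h(x_k)-h(x_{k+\tau})\le\eta\tau\langle p,\bar g\rangle+b.\qquad\square$$

**Proof of Theorem 1.** The claims on $\psi_k$ follow from Lemma 1.

Put $b_k=\langle g_k-g'_k,D_k\rangle$ and $\widetilde D_k=D_k-\eta(g_k-g'_k)$. Cocoercivity gives

$$\sigma_k^2\le\eta b_k,\qquad\|\widetilde D_k\|^2\le\|D_k\|^2-\eta b_k.$$

We have $D_{k+1}=\widetilde D_k+(\eta'-\eta)g'_k$, and the last term has norm at most $\delta/(k+1)$ by Lemma 1(b). This proves the first part of (2) and, by induction, $\|D_k\|\le\delta H_k$. Squaring the triangle inequality then gives

$$\|D_{k+1}\|^2\le\|D_k\|^2-\eta b_k+\delta^2(H_{k+1}^2-H_k^2).$$

Thus $\eta b_k\le\Phi_{k+1}-\Phi_k$. This proves the claims on $\Phi_k$ and the rest of (2).

For (3), combine the convexity inequalities at $X_k(\eta)$ and $X_k(\eta')$. They show that $g'_k$ is a $b_k$-subgradient at $X_k(\eta)$. Apply Lemma 1(c) to the first run, once with $p=g'_k$ and once with the exact gradient $p=g_k$. Adding gives

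$$2\|g_{k+\tau}\|^2-\frac{b_k}{\eta\tau}\le\langle g_k+g'_k,\bar g\rangle\le\tfrac14\|g_k+g'_k\|^2+\|g_k\|^2.$$

Exchanging the runs and using $\eta'\ge\eta$, we also have

$$2\|g'_{k+\tau}\|^2-\frac{b_k}{\eta\tau}\le\tfrac14\|g_k+g'_k\|^2+\|g'_k\|^2.$$

Add these two inequalities and multiply by $2\eta^2$:

$$\eta^2\|g_k+g'_k\|^2\ge4\psi_{k+\tau}-2\psi_k-4\eta b_k/\tau.$$

The parallelogram law gives $\sigma_k^2=2\psi_k-\eta^2\|g_k+g'_k\|^2$, and (3) follows. $\square$

**Proof of Theorem 2.** There are at most $\lambda$ blocks. Since $H_K\le\lambda$, the three sequences change at most $q-1$, $2q$ and $q$ times within a block. Each block therefore has at most $4q$ cells. By monotonicity, bisection finds the end of a cell from its start in $O(\lambda)$ trials.

On a cell,

$$c-a\le\frac nq,\qquad\psi_a-\psi_c\le\frac1{qn^2},\qquad\Phi_c-\Phi_a\le\frac{\delta^2\lambda^2}q.$$

The terms $\delta/(k+1)$ in (2) contribute at most $\delta/q$. By (2) and Cauchy–Schwarz, $\sum\sigma_k\le\lambda\delta\sqrt n/q$. This proves the first bound in (4), and also the second when $\delta n\le1$.

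If $\delta n>1$, let $\tau=\lceil\delta n\rceil\le2\delta n$ and apply (3) with $\tau_k=\min\{\tau,c-k\}$. Summing over $a\le k<c$, we have

$$\sum_k(\psi_k-\psi_{k+\tau_k})\le\tau(\psi_a-\psi_c),\qquad\sum_k\frac1{\tau_k}\le\frac{c-a}\tau+\lambda .$$

Cauchy–Schwarz now gives

$$\begin{aligned}\sum_k\sigma_k&\le2\sqrt{(c-a)\tau(\psi_a-\psi_c)}+2\sqrt{(\Phi_c-\Phi_a)\big((c-a)/\tau+\lambda\big)}\\&\le\frac{2\sqrt{2\delta}}q+\frac{2\lambda\sqrt\delta}q+\frac{2\lambda^{3/2}\delta}{\sqrt q}.\end{aligned}$$

Adding $\delta/q$ proves (4). $\square$

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 3

Write $\Lambda=\log_2(2K/\alpha)$.

*Accuracy.* Every use of Theorem 2 has $\alpha\le\delta\le\kappa^{-1/2}$ and $q\ge\delta\sqrt\kappa/\alpha$.

- If $\kappa=K$, the first bound in (4) is at most $2\lambda\alpha$.
- If $\kappa=1/\alpha$, then $\sqrt\delta/q\le\alpha^{3/2}\delta^{-1/2}\le\alpha$ and $\delta/\sqrt q\le\delta^{1/2}\alpha^{3/4}\le\alpha$. The second bound is then at most $8\lambda^{3/2}\alpha$.

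When $P$ divides $j$, the error of $\widehat X_k(\eta_j)$ is at most $\alpha$ by (1). Any other index reaches a multiple of $P$ after at most $\log_2P\le\Lambda$ replacements $j\mapsto j-2^l$. Every estimate therefore has error $O(\Lambda^{5/2}\alpha)$.

In step 3, smoothness gives

$$|\hat\ell-\ell|\le3\|\hat x-\bar x_k(\eta_j)\|+\tfrac12\|\bar x_k(\eta_j)-p\|^2=O(\Lambda^{5/2}\alpha).$$

By (1) and $\eta_J\le\alpha/K$, restricting to the rates $\eta_j$ loses a further $O(\lambda\alpha)$. Hence the output is $\epsilon$-optimal if $\alpha$ is a sufficiently small constant multiple of $\epsilon/\log^{5/2}(2K/\epsilon)$.

*Cost.* There are $O(\Lambda\sqrt\kappa)$ indices divisible by $P$, and each costs $O(\lambda\kappa)\le O(\lambda/\alpha)$ trials. Each of the at most $\Lambda$ levels $l$ has at most $J/2^l$ indices, and each of these costs $O(2^l\sqrt\kappa\,\lambda^2)$. Step 2 costs $O(\Lambda^3/\alpha)$.

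The total is $O(\Lambda^4\sqrt\kappa/\alpha)$. Substituting $\alpha$ gives a logarithmic exponent of at most $4+\frac52\cdot\frac32<8$. $\square$

### B.2 Lemmas for the Lower Bounds

For a convex function $F$, write

$$\operatorname{env}F(x)=\min_p\{F(p)+\tfrac12\|x-p\|^2\}.$$

This Moreau envelope is convex and 1-smooth, and has the same minimizers as $F$. Its gradient at $x$ equals $g$ exactly when $g\in\partial F(x-g)$.

Given data $(y_a,g_a,h_a)$, define the **slack** of an ordered pair $(a,b)$ as

$$h_b-h_a-\langle g_a,y_b-y_a\rangle-\tfrac12\|g_a-g_b\|^2.$$

Slacks add over orthogonal blocks of coordinates.

**Lemma 2.** *Suppose that all slacks of a possibly infinite family are nonnegative, and that $\|g_a\|\le1$ for all $a$. Then some convex 1-Lipschitz $F$ satisfies $\nabla\operatorname{env}F(y_a)=g_a$ for all $a$.*

*Proof.* Let $F=\sup_aP_a$, where $P_a(y)=h_a+\frac12\|g_a\|^2+\langle g_a,y-y_a\rangle$. At the point $y_b-g_b$, the difference $P_b-P_a$ equals the slack of $(a,b)$. So $P_b$ attains the supremum there. Hence $F$ is finite and $g_b\in\partial F(y_b-g_b)$. $\square$

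The next lemma turns one coordinate of a gradient descent run into a FedAvg loss.

Let $F$ be convex and 1-Lipschitz on a Euclidean space $E$, with minimum 0 at a point $y^*$ satisfying $\|y^*-y_0\|\le2$. Let $e\perp y_0$ be a unit vector, and put $A(y)=-\langle e,y\rangle$. For $(v,y)\in\mathbb R^3\times E$, define

$$G_1[F,A]=\operatorname{env}\max\{(60-v_1)_++F(y),\ \ 45+v_2-v_1-v_3+A(y)\}.$$

Define $G_2$ by exchanging $v_1$ and $v_2$. The two clients and the starting point are

$$f_i=G_i[F,0]+G_i[0,A],\qquad x_0=(0,y_0).\tag{6}$$

**Lemma 3.** *The clients (6) have bounded gradients and a common minimizer, and satisfy Assumption A with $L=2$ and $R=100$. For $\eta\le1/2$, the $y$-component of each local run is gradient descent $y_k(\eta)$ on $\operatorname{env}F$, and the $v$-components do not depend on $F$. Moreover,*

$$\ell(\eta,k)\ge86.5-\langle e,y_k(\eta)\rangle,\qquad\text{with equality if }\eta k\ge28.\tag{7}$$

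*Proof.* Each $f_i$ is a sum of two envelopes of 2-Lipschitz functions, so it is 2-smooth with bounded gradient. All the maxima are nonnegative and vanish at $(60,60,50,y^*)$. This point is within 100 of $x_0$.

Suppose the two pieces of a maximum differ by more than 8 at $x$. The point $p$ defining the envelope is within 2 of $x$, and the difference of the pieces is 4-Lipschitz. The same piece is therefore strictly larger near $p$. By convexity, $p$ also solves the envelope problem for that piece alone. So the value and gradient at $x$ are those of that piece's envelope.

By Lemma 1(b), $0\le F(y_k)\le2$ and $|A(y_k)|\le4$. At a point $(s,0,0,y_k)$ with $0\le s\le60$, the first piece exceeds the second by at least 11 in both maxima of client 1. By induction, client 1 stays at such points. Its $y$-component is $y_k$, and

$$s_{k+1}=s_k+2\eta\min\{1,60-s_k\}.$$

Client 2 is symmetric, so the averaged model is $(s_k/2,s_k/2,0,y_k)$.

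At that point, the envelopes of the two affine second pieces are $45-\frac32$ and $45-2+A(y_k)$. Their sum gives the inequality in (7). If $\eta k\ge28$, then $s_k\ge\min\{2\eta k,59\}\ge56$. Each second piece then exceeds the first by at least $s_k/2-19\ge9$, so equality holds. $\square$

Both lower bounds obtain their slack from two auxiliary coordinates. Fix an integer $S\ge70$ and rates $\eta\in[0.4,0.5]$. Let

$$z_k=(1-\eta/2)^k,\qquad u_k=(1-\eta/S)^k$$

be the gradient descent runs on $z^2/4$ and $u^2/(2S)$. Equip these points, and the origin, with their true values and gradients. A quadratic $\mu x^2/2$ has slack $\frac12\mu(1-\mu)(\Delta x)^2\ge0$, which gives two facts.

- **(Z)** The $z$-slack is $(\Delta z)^2/8$. We have $z_0=1$, $z_1\in[0.75,0.8]$, and $z_k\le0.64$ for $k\ge2$. Form three groups: step 0, step 1, and all later steps together with the origin. Points in different groups have slack at least $1/800$.
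- **(U)** The $u$-slack is at least $(\Delta u)^2/(3S)$. For $k\le S+1$ we have $u_k\ge0.49$ and $u_k-u_{k+1}\ge1/(6S)$. In this range, points $p$ steps apart on one run have slack at least $p^2/(108S^3)$. Each has slack at least $0.08/S$ with the origin.

**Lemma 4.** *Let $M,N\ge1$ be integers, $T=70N$, $S=70N^2$, and $0<\rho\le1/(300\max\{M,S\})$. Let $E_0$ have an orthonormal basis consisting of the $z$- and $u$-directions and vectors $e_{j,t}$, for $j\in[M]$ and $0\le t\le N$. Put $\eta_j=\frac12-\frac j{10M}$.*

*There is a convex 1-Lipschitz $F$ on $E_0$, with minimum 0 at the origin, with the following property. For gradient descent on $\operatorname{env}F$ from $y_0=(1,1,0)$, and all $j\in[M]$ and $t\in[N]$, the component of $y_{2+tT}(\eta_j)$ orthogonal to the $(z,u)$-plane is $\varrho\,e_{j,t}$ for some $\varrho\ge\rho$.*

*Proof.* Fix $j$. Let the unit vectors $\omega_0,\dots,\omega_S$ move along quarter circles through $e_{j,0},e_{j,1},\dots,e_{j,N}$, by the angle $\pi/(2T)$ per step. Put

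$$r_0=r_1=0,\qquad r_{s+2}=(2-s/S)\rho\,\omega_s,\qquad\xi_k=(r_k-r_{k+1})/\eta_j.$$

For $0\le k\le S+1$, prescribe at the point $(z_k,u_k,r_k)$ the gradient $(z_k/2,u_k/S,\xi_k)$ and the value $z_k^2/4+u_k^2/(2S)$. The datum at $k=0$ is the same for every $j$. Add the origin, with zero gradient and zero value.

We always have $\|r_k\|\le2\rho$ and $\|\xi_k\|\le5\rho$, so all prescribed gradients have norm at most 1. For $k\ge2$,

$$\|\xi_k\|\le2.5\Big(\frac\rho S+\frac{\pi\rho}T\Big)\le\frac{11\rho}T,\qquad\langle\xi_k,r_k\rangle\ge2\|r_k\|\big(\|r_k\|-\|r_{k+1}\|\big).$$

Set $\gamma^2=2\rho^2/S$. Since $T^2=70S$, it follows that

$$\|\xi_k\|^2\le\gamma^2\le\langle\xi_k,r_k\rangle\qquad(k\ge2).\tag{8}$$

The $r$-coordinates contribute $-\langle\xi_a,r_b-r_a\rangle-\frac12\|\xi_a-\xi_b\|^2$ to the slack of a pair $(a,b)$. There are five cases.

1. *The points are in different groups of (Z).* The contribution is at least $-70\rho^2\ge-1/800$.
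2. *Both are at step 1, on different runs.* The contribution is at least $-25\rho^2$. The $z$-slack is at least $1/(3200M^2)$, which covers it.
3. *Both are at steps $\ge2$, on different runs.* The $r$-components of the two runs lie in orthogonal subspaces. The contribution is $\langle\xi_a,r_a\rangle-\frac12\|\xi_a\|^2-\frac12\|\xi_b\|^2$, which is nonnegative by (8).
4. *Both are at steps $\ge2$ on one run, $p\ge1$ steps apart.* The contribution is at least $-(p/2+2)\gamma^2\ge-6p\rho^2/S$. This is covered by (U), since $\rho S\le1/300$.
5. *One is the origin and the other is at a step $\ge2$.* The contribution is at least $-\gamma^2/2$, which is covered by (U).

Lemma 2 now supplies $F$. The origin has zero gradient, so it is a minimizer, and we normalize the minimum to 0. Gradient descent with rate $\eta_j$ follows the prescribed points through step $S+2$. Finally, $r_{2+tT}=(2-t/N)\rho\,e_{j,t}$. $\square$

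### B.3 Proof of Theorem 4

By rescaling, it suffices to treat $L=2$ and $R=100$. Set

$$\rho=3\cdot10^4\epsilon,\qquad M=\Big\lfloor\frac1{300\rho}\Big\rfloor,\qquad N=\Big\lfloor\sqrt{\min\{K,M\}/72}\Big\rfloor.$$

For small $\epsilon_0$ we have $M\ge72$. Then $N\ge1$, $S\le M$ and $S+2\le K$. Also $MN=\Theta(\min\{\sqrt K/\epsilon,\epsilon^{-3/2}\})$.

Take $F$ from Lemma 4. Add a new orthogonal unit vector $e$, and extend $F$ to $E=E_0\oplus\mathbb Re$ so that it is constant along $e$. Run the tuner on the instance (6). Suppose it makes $Q\le MN/16$ trials, and count its output as one more trial.

*A direction that the tuner has missed.* Let $W\subset E_0$ be spanned by the $z$- and $u$-directions and by the $E_0$-components of all returned vectors. A trial returns six vectors, so $\dim W\le6Q+8\le MN/2$. Let $\Pi$ be the orthogonal projection onto $W$.

Since $\sum_{j\in[M],\,t\in[N]}\|\Pi e_{j,t}\|^2\le\dim W$, some $e_{j,t}$ with $t\ge1$ is at distance at least $1/\sqrt2$ from $W$. Let $e^*$ be the unit vector along $e_{j,t}-\Pi e_{j,t}$, and put $k^*=2+tT$. Then

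$$\langle e^*,y_{k^*}(\eta_j)\rangle\ge\rho/\sqrt2,\qquad k^*\le K,\qquad\eta_jk^*\ge0.4\cdot72>28.$$

*An indistinguishable instance.* Let $U$ be the reflection that exchanges $e$ and $e^*$ and fixes their orthogonal complement. It fixes $W$ pointwise, and in particular it fixes $y_0$. Consider (6) with $F\circ U$ in place of $F$. By Lemma 3, the $y$-iterates become $Uy_k(\eta)$ and the $v$-iterates do not change.

At every tried pair we have $y_k(\eta)\in W$, so the local and averaged models do not change. The term $G_i[0,A]$ is the same in both instances, and depends on $y$ only through $\langle e,y\rangle$. The other term satisfies

$$G_i[F\circ U,0](v,y)=G_i[F,0](v,Uy).$$

Its value at a tried model is therefore unchanged, and its $y$-gradient is multiplied by $U$. The original $y$-gradient is exactly the $E_0$-component of a returned gradient. It lies in $W$ and is fixed by $U$.

All responses thus agree, and the tuner produces the same output. On the new instance, (7) shows that this output has loss at least $86.5$, whereas

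$$\ell(\eta_j,k^*)=86.5-\langle e^*,y_{k^*}(\eta_j)\rangle\le86.5-\rho/\sqrt2.$$

Since $\rho/\sqrt2>2\cdot10^4\epsilon=\epsilon LR^2$, the output is not $\epsilon$-optimal. The dimension is $M(N+1)+6$. $\square$

## Appendix C: Proofs for Section 5

**Upper bound in Theorem 5.** Take $L=R=1$, and let $(\eta^*,k^*)$ be the low point of a basin. Comparing it with $(\eta_-,k^*)$ through (1) gives $\eta^*\ge\epsilon/(6K)$.

Also by (1), $\ell$ is $3\lambda$-Lipschitz in $\ln\eta$. Hence $[\eta^*,\eta_+]$ contains a rate $\eta$ of the form $\exp(-j\epsilon/(6\lambda))$ for which

$$\ell(\eta,k^*)\le\min\{\ell(\eta,k_-),\ell(\eta,k_+)\}-\epsilon/2.\tag{9}$$

Assign the basin to this rate. Only $O(\epsilon^{-1}\log^2(2K/\epsilon))$ rates can occur.

Fix one such rate. Cut each dyadic block into maximal intervals on which $\lfloor qk/n\rfloor$ and $\lfloor qn^2\eta^2\|g_k\|^2\rfloor$ are constant. This gives at most $2q\lambda$ intervals in total.

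Let $k>a$ lie in the interval that starts at $a$, and let $\bar g$ be the mean of $g_a,\dots,g_{k-1}$. Lemma 1(c) gives $\|g_a-\bar g\|^2\le2(\|g_a\|^2-\|g_k\|^2)$. Therefore

$$\|X_k-X_a+(k-a)\eta g_a\|\le\sqrt2\,q^{-3/2},\qquad\|X_k-X_a\|\le1/q.$$

By smoothness, $\ell(\eta,\cdot)$ is within $3\sqrt2q^{-3/2}+\frac12q^{-2}\le5q^{-3/2}$ of an affine function on the interval.

Choose $q=O(\epsilon^{-2/3})$ with $10q^{-3/2}<\epsilon/2$. By (9), the step range of an assigned basin cannot lie inside one interval, so it contains the first point of some interval. Disjoint basins assigned to the same rate have disjoint step ranges. There are thus at most $2q\lambda$ basins per rate, which proves the bound. $\square$

For the lower bound we compare runs at equal values of $\eta k$.

**Lemma 5.** *In the setting of Lemma 1, let $Y_\eta$ be the piecewise linear curve with $Y_\eta(\eta k)=x_k(\eta)$. For $\eta,\eta'\le1/2$ and all $t\ge0$, we have $\|Y_\eta(t)-Y_{\eta'}(t)\|\le\|g_0\|$.*

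*Proof.* On the $k$-th segment, the gap between $h$ and its linearization at $x_k$ is largest at $x_{k+1}$. By Lemma 1(a), $g_k=-\dot Y_\eta(t)$ is therefore a $b(t)$-subgradient at $Y_\eta(t)$, where $b(t)=\frac\eta2(\|g_k\|^2-\|g_{k+1}\|^2)$. Telescoping gives $\int b\le\eta^2\|g_0\|^2/2$.

Define $b'$ in the same way for $\eta'$. Adding the two subgradient inequalities gives $\frac d{dt}\frac12\|Y_\eta-Y_{\eta'}\|^2\le b+b'$ almost everywhere. Integrating proves the claim. $\square$

**Lower bound in Theorem 5.** Put

$$\rho=3\cdot10^4\epsilon,\qquad S=\lceil30/\rho\rceil\le K,\qquad\theta=\frac{\rho^{-2/3}}{8S}.$$

We take $\epsilon_0$, and hence $\rho$ and $\theta$, sufficiently small.

*Oscillation in the learning rate.* Let $\chi(\eta)=\rho\sin(\eta/(20\rho))$. For every $\eta\in[0.4,0.5]$, append to $z_k$ a coordinate $r_k$, equal to 0 for $k\le1$ and to $\chi(\eta)$ for $k\ge2$. Its prescribed gradient is $-\chi(\eta)/\eta$ at step 1 and zero at all other steps. It adds nothing to the value. Include the origin.

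Pairs from different groups of (Z) are handled as in case 1 of Lemma 4. Within the last group, the $r$-slack is zero. At step 1, the function $\chi(\eta)/\eta$ is $\frac14$-Lipschitz, so the $z$-slack $(\Delta\eta)^2/32$ covers the negative term. Lemma 2 gives a function $F_1(z,r)$ whose envelope produces all these runs.

*Oscillation in the number of steps.* For the single rate $1/2$ and $0\le k\le S$, append to $u_k$ the coordinate $w_k=\rho\sin(\theta k)$. Give it the gradient $\xi_k=2(w_k-w_{k+1})$ and the value $\frac12\sum_{l=k}^S\xi_l^2$. Include the origin, with zero gradient and zero value.

We have $|\xi_k|\le2\rho\theta$ and $|\xi_{k+1}-\xi_k|\le2\rho\theta^2$. For steps $a,b$ with $p=|a-b|$, the $w$-slack is

$$\pm\tfrac12\sum_{l=\min(a,b)}^{\max(a,b)-1}\xi_l(\xi_a-\xi_l)-\tfrac12(\xi_a-\xi_b)^2\ \ge\ -4\rho^2\theta^3p^2=-\frac{p^2}{128S^3}.$$

With the origin, it is at least $-O(S\rho^2\theta^2+\rho^2\theta)=-O(\rho^{2/3}/S)$. Fact (U) covers both cases, so Lemma 2 gives a function $F_2(u,w)$.

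The initial gradient of this run has norm at most $2/S$. Linear interpolation of $\rho\sin(\theta k)$ has error at most $\rho\theta\le1/S$. By Lemma 5, every rate $\eta\le1/2$ therefore satisfies

$$|w_k(\eta)-\rho\sin(2\theta\eta k)|\le3/S\le\rho/10\qquad(k\le S).$$

*Combining the two.* The function $F=F_1(z,r)+F_2(u,w)$ is 1-Lipschitz, because its two summands have Lipschitz constants at most $\frac12+3\rho$ and $2/S$. It is minimized at the origin, and we normalize the minimum to 0. Apply Lemma 3 with $\langle e,y\rangle=(r+w)/\sqrt2$. For $\eta\in[0.4,0.5]$ and $70\le k\le S$, we obtain

$$\ell(\eta,k)=86.5-\frac\rho{\sqrt2}\Big[\sin\frac\eta{20\rho}+\sin(2\theta\eta k)+\zeta(\eta,k)\Big],\qquad|\zeta|\le0.1.$$

Let $\eta_-$ and $\eta_+$ be consecutive minima of the first sine, with midpoint $\eta^*$. Let $k_-,k^*,k_+$ be the integers nearest to a consecutive minimum, maximum and minimum of $\sin(2\theta\eta^*k)$.

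Moving $\eta$ within $[\eta_-,\eta_+]$ changes the second phase by $O(\theta S\rho)=O(\rho^{1/3})$. Rounding $k$ changes it by at most $\theta$. For small $\rho$, the bracket is therefore at least $1.8$ at $(\eta^*,k^*)$ and at most $0.2$ on all four sides of the box. The depth is at least $1.6\rho/\sqrt2>\epsilon LR^2$.

Taking every second such box in each direction gives $\Omega(\rho^{-1})\cdot\Omega(\theta S)=\Omega(\epsilon^{-5/3})$ disjoint $\epsilon$-basins. $\square$
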